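# Reinforcement Learning for Signal Temporal Logic with Memory Independent of the Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of its past a learning controller must remember to maximize the satisfaction probability, or the expected robustness, of a signal temporal logic (STL) formula. The $Q$-learning method of Jones et al. uses a table exponential in the length $\tau$ of the formula's time windows. We give a convergent $Q$-learning algorithm for arbitrarily nested bounded STL. Suppose the inner time bounds are perturbed at random by a relative amount $\sigma$. The algorithm then comes within $\varepsilon$ of the best history-dependent policy, on average, with $O(1/(\sigma\varepsilon))$ bits of memory for probability and $O(\log(1/\varepsilon)/(\sigma\varepsilon))$ bits for robustness. The constants depend only on the shape of the formula. We prove that both bounds are optimal. A self-certifying version is correct for every choice of time bounds and, at fixed accuracy, runs in polynomial time for most choices.

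## I. Introduction

We address the control of an unknown stochastic system whose task has deadlines. A typical instance is a robot that must answer each service request within a given time window. STL expresses such tasks, and its robustness degree measures the margin by which a trajectory meets them [1]. Both satisfaction and robustness depend on the whole trajectory, so the controller needs memory.

Jones et al. [2] treat formulae $F\psi$ and $G\psi$ by storing the last $\tau$ regions visited, where $\tau$ is the horizon of $\psi$. Their main result is the convergence, on this $\tau$-MDP, of a $Q$-learning rule with target $\max(r,\gamma\max Q)$. It has two limitations. First, with a set $\Sigma$ of regions, the table has up to $|\Sigma|^\tau$ rows per time step. Second, the limit of such a rule need not maximize expected robustness, because expectation and maximum do not commute [3], [4]. For example, after a robustness of $0.5$ has been secured, the rule prefers a sure $0.6$ to a fair lottery between $0$ and $1$, although the lottery is then worth $0.75$.

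Later work addresses parts of this. Aksaray et al. [5] keep the $\tau$-MDP and optimize a log-sum-exp surrogate. Veviurko et al. [4] handle a single maximum by adding its running value to the state. Venkataraman et al. [6] obtain a table polynomial in $\tau$, with one counter for each inner operator $F_{[0,t]}$ or $G_{[0,t]}$. Their method concerns satisfaction probability with two temporal layers, and they leave robustness to future work. Bozkurt et al. [7] cover full STL using lists of clock values. They show that a return of one implies almost sure satisfaction, and they do not optimize expected robustness. Lin and Zhang [8] bound the number of episodes needed for general history-dependent rewards, given a planner.

We show that dependence on $\tau$ is necessary only for exceptional values of the time bounds. For a fixed formula shape, the number of memory bits needed for accuracy $\varepsilon$ is as follows.

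| Objective | Prescribed time bounds | Bounds perturbed by a relative amount $\sigma$ |
|---|---|---|
| Probability | $\Theta(\tau)$ | $\Theta(\min\{\tau,\frac1{\sigma\varepsilon}\})$ |
| Robustness | $\Theta(\tau\log\frac1\varepsilon)$ | $\Theta(\min\{\tau,\frac1{\sigma\varepsilon}\}\log\frac1\varepsilon)$ |

The upper bounds hold for all of bounded STL and are attained by $Q$-learning (Theorem 1). Theorem 2 is a finite-time version. The lower bounds hold for every controller, already for a response formula in the fragment of [2] (Theorem 3).

Several ideas come from elsewhere. Slack in a window is known to save memory for a single sliding maximum or sum [9]. Representing the past by Boolean functions of unresolved future values is standard in monitoring [10], [11]. Monotonicity of STL in its time parameters appears in [12]. Perturbing a worst-case input is the method of smoothed analysis [13]. Our memory lower bound adapts the index argument from one-way communication [14]. The main new steps are a monitor for arbitrary nesting whose memory is linear in the inverse slack (Proposition 2), and a system that is hard for a whole range of time bounds at once.

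## II. Signal Temporal Logic

Time is discrete. With negations pushed to the predicates, bounded STL has the syntax
$$\phi::=\top\mid\bot\mid p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\phi\,U_{[a,b)}\,\phi\mid\phi\,R_{[a,b)}\,\phi .$$
Here $a,b\in\mathbb N$, and $p$ is one of $d$ *literals*, that is, a predicate or a negated predicate. We write $F_{[a,b)}\phi=\top U_{[a,b)}\phi$ and $G_{[a,b)}\phi=\bot R_{[a,b)}\phi$.

A *signal* is a sequence of vectors $y_t\in[0,1]^d$ listing the values of the literals. The value $r(y,\phi,t)$ is the corresponding coordinate of $y_t$ for a literal, $1$ for $\top$, and $0$ for $\bot$. Conjunction is minimum, disjunction is maximum, and
$$r(y,\psi_1U_{[a,b)}\psi_2,t)=\max_{t+a\le j<t+b}\min\Big\{r(y,\psi_2,j),\ \min_{t\le i<j}r(y,\psi_1,i)\Big\}.\tag{1}$$
The release operator $R$ is defined by exchanging $\min$ and $\max$ in (1). We use $\max\emptyset=0$ and $\min\emptyset=1$, and write $r(y,\phi)=r(y,\phi,0)$.

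If $y_t$ lists truth values, then $r(y,\phi)$ is the indicator of satisfaction. If it lists bounded predicate margins, scaled to $[0,1]$ by a common increasing affine map, then $r(y,\phi)$ is the scaled robustness degree.

A temporal operator is *inner* if it lies in the scope of another one, and *outer* otherwise. Let $c_1,\dots,c_m$ list the endpoints of all inner operators, and put $\tau=\max\{1,c_1,\dots,c_m\}$. The *shape* of $\phi$ is its syntax tree with the time bounds erased. Constants in $O(\cdot)$ may depend on the shape and on nothing else.

**Example 1.** Let $p$ mean that no request is issued, and let $q$ mean that the robot is at the service point. The response formula
$$\phi_{a,b}=G_{[0,H)}\big(p\vee F_{[a,b)}\,q\big)\tag{2}$$
has inner bounds $a$ and $b$. Sampling the same physical task ten times faster multiplies $\tau$ by ten.

## III. Models for Reinforcement Learning

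### A. The system

The system has a finite state set $X$ and a finite action set $Act$. An episode starts from a fixed pair $(x_0,y_0)$, and the controller observes $(x_t,y_t)$ for $t=0,\dots,T$.

**Assumption 1.** Given the history and the action $a_t$, the pair $(x_{t+1},y_{t+1})$ has a law $P_t(\cdot\mid x_t,a_t)$, which is unknown.

We take $T$ at least as large as every time bound, and large enough that $y_0,\dots,y_T$ determine $r(y,\phi)$. Signals are padded with zeros after time $T$.

In the model of [5], [6], we have $X=\Sigma$. The setting of the convergence result in [2] is also included. There $x_t$ is the $\tau$-state, $y_t$ is the robustness of $\psi$ attached to it, and the formula becomes $Fp$ or $Gp$. Any history required by the dynamics stays in $X$. Our subject is the additional memory required by the formula.

### B. Rounded formulae

A *window map* is a nondecreasing map $e:\mathbb N\to\mathbb N$ with $e(t)\ge t$. It is *$K$-coarse* if, for every $n$, it sends $[0,n)$ to at most $K$ distinct points of $[n,\infty)$. We generalize (1) by allowing windows $[\ell(t),u(t))$, where $\ell$ and $u$ are window maps.

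Give $c_i$ the sign $s_i=+1$ if it is the right endpoint of a $U$ or the left endpoint of an $R$, and $s_i=-1$ otherwise. All connectives are monotone in their arguments. Hence moving the $i$-th endpoint in the direction $s_i$, at any set of times, cannot decrease the value of the formula.

**Definition 1.** Let $\eta\in(0,1]$ and $\Delta_i=1+\lfloor\eta c_i\rfloor$. The formula $\phi^+$ rounds each inner endpoint $t+c_i$ to a multiple of $\Delta_i$ in the direction $s_i$. The formula $\phi^-$ rounds in the opposite direction. In both, each outer endpoint $t+c$ is replaced by $\max\{t,c\}$.

Outer operators are evaluated only at time $0$, so their modification does not change the value. Rounding moves an inner endpoint by at most $\lfloor\eta c_i\rfloor\le c_i$, so it yields window maps, and
$$r(y,\phi^-)\le r(y,\phi)\le r(y,\phi^+).\tag{3}$$

For $t<n$, a rounded endpoint that is at least $n$ is a multiple of $\Delta_i$ in $[n,n+c_i+\Delta_i-2]$. There are at most $c_i/\Delta_i+2$ such multiples. The outer maps are $1$-coarse. Thus all maps in $\phi^\pm$ are $K$-coarse, with
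$$K=3\min\{\tau,1/\eta\}.\tag{4}$$

We also round the signal. For an integer $L\ge1$, let $\hat y=\lfloor Ly\rfloor/L$ coordinatewise. This operation commutes with $\min$ and $\max$, so
$$0\le r(y,\phi)-r(\hat y,\phi)\le\zeta,\tag{5}$$
where $\zeta=1/L$ in general and $\zeta=0$ for Boolean signals.

### C. Product MDP

**Definition 2.** A *$B$-bit monitor* for a formula $\chi$ has at most $2^B$ states at each time. It has a fixed initial state, deterministic updates $\omega_t=\delta_t(\omega_{t-1},\hat y_t)$, and an output satisfying $\mathrm{out}(\omega_T)=r(\hat y,\chi)$ for all signals.

Given monitors for $\phi^\pm$, let $\mathcal M^\pm$ be the processes with states $z_t=(x_t,\omega_t)$ and terminal reward $\mathrm{out}(\omega_T)$. By Assumption 1, the law of $z_{t+1}$ given the full history and the action depends only on $(t,z_t,a_t)$. So $\mathcal M^\pm$ is a finite MDP. By backward induction, its optimal value is
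$$V^\pm=\sup_\mu E^\mu\, r(\hat y,\phi^\pm),$$
where $\mu$ ranges over all randomized history-dependent policies.

## IV. Problem Formulation

Put $J_\phi(\mu)=E^\mu r(y,\phi)$ and $J_\phi^*=\sup_\mu J_\phi(\mu)$, again over all policies. The *loss* of $\mu$ is $J^*_\phi-J_\phi(\mu)$. Let $\varepsilon\in(0,1/2]$.

**Problem 1 (Probability of satisfaction).** When $y_t$ lists truth values, learn a policy with loss at most $\varepsilon$.

**Problem 2 (Expected robustness).** When $y_t$ lists scaled margins, learn a policy with loss at most $\varepsilon$.

We consider both prescribed and perturbed time bounds.

**Definition 3.** Let $\sigma\in[0,1]$. The inner bounds are *$\sigma$-spread* if they are independent and each $c_i$ is uniform on an integer interval $I_i\subset\mathbb N$ with $|I_i|\ge\sigma\max I_i$.

A bound may be fixed at zero, and $\sigma=0$ permits any prescribed bounds. The system, the outer bounds and $T$ are arbitrary, but are fixed before the draw. The learner is told the drawn formula, and its loss is measured on that same formula.

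## V. Rounded vs. Exact Time Bounds

Rounding can change the optimal value substantially for particular bounds. We show that it cannot do so for many of them. Define the *gap* $\Gamma_\eta=V^+-V^-\ge0$.

**Proposition 1.**

(a) A policy with value at least $V^--\lambda$ in $\mathcal M^-$ has loss at most $\Gamma_\eta+\zeta+\lambda$.

(b) If $\eta\tau<1$, or if $m=0$, then $\Gamma_\eta=0$.

(c) If the inner bounds are $\sigma$-spread with $\sigma>0$, then $E\,\Gamma_\eta\le 2m\eta/\sigma$.

*Proof.* By (3) and (5), the policy in (a) has $J_\phi(\mu)\ge V^--\lambda$, while $J_\phi^*\le V^++\zeta$. In (b), no inner endpoint is moved.

For (c), let $c\in\mathbb Z^m$. Define $V(c)\in[0,1]$ as the optimal expected value, on the signal $\hat y$, of the unrounded formula with inner bounds $\max\{c_i,0\}$. Put $h_i=s_i\lfloor\eta\max I_i\rfloor$. Rounding moves the $i$-th endpoint by at most $|h_i|$ and never below $t$. Monotonicity therefore gives
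$$V(c-h)\le V^-\le V^+\le V(c+h).$$
The vectors $c+h$ and $c-h$ are uniform on two translates of one box. Their total variation distance is at most $\sum_i2|h_i|/|I_i|\le2m\eta/\sigma$. Since $0\le V\le1$, this bounds $E\,V(c+h)-E\,V(c-h)$. ∎

## VI. Control Synthesis

### A. Batch $Q$-learning

**Algorithm 1.** Build the monitor for $\phi^-$ given by Proposition 2 below, and initialize $Q_t(z,a)\in[0,1]$ arbitrarily. Then repeat the following steps.

1. Run an episode of $\mathcal M^-$. At each step, choose every action with conditional probability at least some fixed positive constant.
2. For $t=T-1,\dots,0$, set
$$Q_t(z_t,a_t)\leftarrow(1-\alpha_j)\,Q_t(z_t,a_t)+\alpha_j\max_{a'}Q_{t+1}(z_{t+1},a').$$

Here $Q_T((x,\omega),\cdot)=\mathrm{out}(\omega)$, and $j$ counts the visits to $(t,z_t,a_t)$. The rates $\alpha_j\in(0,1]$ satisfy $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$.

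### B. Convergence

**Theorem 1.** Let $\phi$ be any bounded STL formula, and let Assumption 1 hold. Algorithm 1 uses at most $|X||Act|\,T\,2^B$ table entries, where
$$B=O\big(\min\{\tau,1/\eta\}\log(L+1)\big).\tag{6}$$
With probability one, $Q$ converges to the optimal $Q$-function of $\mathcal M^-$ on all reachable entries. From some episode on, every greedy policy has loss at most $\Gamma_\eta+\zeta$.

In particular, take $L=1$ in Problem 1 and $L=\lceil2/\varepsilon\rceil$ in Problem 2.

(a) For any time bounds, $\eta=1/(2\tau)$ gives loss zero in Problem 1 with $B=O(\tau)$. It gives loss at most $\varepsilon$ in Problem 2 with $B=O(\tau\log(1/\varepsilon))$.

(b) For $\sigma$-spread bounds with $\sigma>0$ and $m\ge1$, the choice $\eta=\sigma\varepsilon/(4m)$ gives $E[\Gamma_\eta+\zeta]\le\varepsilon$. In Problems 1 and 2 respectively,
$$B=O\Big(\min\Big\{\tau,\frac1{\sigma\varepsilon}\Big\}\Big)\qquad\text{and}\qquad B=O\Big(\min\Big\{\tau,\frac1{\sigma\varepsilon}\Big\}\log\frac1\varepsilon\Big).$$

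*Proof.* Bound (6) follows from (4) and Proposition 2.

In each episode, every reachable triple $(t,z,a)$ is visited with conditional probability bounded away from zero. It is therefore visited infinitely often, almost surely. The successors $z'_1,z'_2,\dots$ seen at these visits are independent, with the transition law of $\mathcal M^-$.

We prove convergence by backward induction on $t$, starting from $Q_T=Q_T^*$. If $Q_{t+1}\to Q^*_{t+1}$ on reachable entries, the $j$-th target is $\max_{a'}Q^*_{t+1}(z'_j,a')+o(1)$. The error after $j$ visits then satisfies
$$\mathrm{err}_j=(1-\alpha_j)\,\mathrm{err}_{j-1}+\alpha_j(\xi_j+o(1)),$$
where the $\xi_j$ are bounded, independent and centered. This recursion is linear. The part driven by $\xi_j$ tends to zero almost surely by the Robbins–Monro theorem (see [15]). The part driven by the initial error and the $o(1)$ terms tends to zero because $\sum\alpha_j=\infty$.

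The table is finite, so eventually every greedy action at a reachable state is optimal. Proposition 1 gives the remaining claims. ∎

The substance of the theorem lies in the following bound.

**Proposition 2.** Let $\chi$ have $k$ nodes, temporal depth $h$, and $K$-coarse window maps, where $K\ge1$. Put $D_*=3^hk$. Then $\chi$ has a monitor with
$$B=3kD_*2^{D_*}\,K\log_2(L+1)$$
bits. For $\chi=\phi^\pm$ of fixed shape, it can be built in time polynomial in $T$ and $2^B$.

*Proof.* We first treat Boolean signals. Fix $n\ge1$ and split a signal as $y=wv$, where the past $w$ has length $n$. A *sketch* of a subformula $\psi$, with parameters $(N,D,s)$, consists of the following.

1. A partition of $[0,n)$ into at most $N$ intervals, independent of the signal. These intervals and the singletons $\{i\}$, $i\ge n$, are called *cells*.
2. A *summary* $S(w)\in\{0,1\}^s$, monotone in $w$.
3. For each cell $I$, a *context* $g_I\in\{0,1\}^D$ determined by $S(w)$ and $v$.
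4. For each $t$, a Boolean function $f_t(w,g)$, monotone in $w$ for fixed $g$, such that $r(y,\psi,t)=f_t(w,g_I)$ when $t\in I$.

For $i\ge n$, the value $r(y,\psi,i)$ depends only on $v$. We always put it in the first coordinate of $g_{\{i\}}$, pad with zeros, and let $f_i$ read that coordinate. We construct the rest by induction on $\psi$.

*Literals and constants.* Use the single interval $[0,n)$, an empty summary and a zero context. The parameters are $(1,1,0)$.

*Boolean connectives.* Given sketches of $\psi_1$ and $\psi_2$, take the common refinement of their partitions, and concatenate their summaries and their contexts. This *joint sketch* has parameters
$$(N',D',s')=(N_1+N_2,\ D_1+D_2,\ s_1+s_2),$$
and functions $f^1_t,f^2_t$ for the two subformulae. Take $f_t=f_t^1\wedge f_t^2$ or $f_t=f_t^1\vee f_t^2$.

*Until.* Let $\psi=\psi_1U\psi_2$ have window maps $\ell,u$, and start from the joint sketch. For an interval $E$, define
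$$\mathsf A(E)=\bigwedge_{i\in E}r(y,\psi_1,i),\qquad \mathsf B(E)=\bigvee_{j\in E}\Big(r(y,\psi_2,j)\wedge\bigwedge_{i\in E,\ i<j}r(y,\psi_1,i)\Big).$$
Then
$$r(y,\psi,t)=\mathsf A([t,\ell(t)))\wedge\mathsf B([\ell(t),u(t))).\tag{7}$$
If $E'$ immediately follows $E$, then
$$\mathsf A(E\cup E')=\mathsf A(E)\wedge\mathsf A(E'),\qquad\mathsf B(E\cup E')=\mathsf B(E)\vee\big(\mathsf A(E)\wedge\mathsf B(E')\big).\tag{8}$$

If $E$ lies in one cell $I$, substituting $f^1$ and $f^2$ expresses $\mathsf A(E)$ and $\mathsf B(E)$ as functions of $(w,g_I)$ that are monotone in $w$. For each cell $I\subset[0,n)$, take $E=I$ and append to the summary the values of these two functions at all $2^{D'}$ possible contexts. This adds at most $2N'2^{D'}$ bits, each monotone in $w$.

The enlarged summary and $v$ determine $\mathsf A$ and $\mathsf B$ on every whole cell. For a past cell, we compute $g_I$ and look it up in the appended tables. For a future cell, $v$ suffices. By (8), they also determine $\mathsf A$ and $\mathsf B$ on every finite union of consecutive cells.

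For $t<n$, let $(I_0,I_1,I_2)$ be the cells containing $t$, $\ell(t)$ and $u(t)$. Each component moves only to the right as $t$ increases. The first takes at most $N'$ values. By coarseness, the other two take at most $N'+K$ values each. So $[0,n)$ splits into at most $3N'+2K$ intervals on which the triple is constant. These are the new past cells.

On such a cell, let $E_1$ be the set of times after $I_0$ and before $I_1$. Let $E_2$ be the set of times after $I_1$ and before $I_2$. Either may be empty. Define the new context as
$$\big(g_{I_0},\ g_{I_1},\ g_{I_2},\ \mathsf A(E_1),\ \mathsf A(E_2),\ \mathsf B(E_2)\big).$$
It has $3D'+3$ bits and is determined by the enlarged summary and $v$.

The interval $[t,\ell(t))$ either lies in $I_0$, or consists of a piece of $I_0$, then $E_1$, then a piece of $I_1$. Likewise, $[\ell(t),u(t))$ is empty, or lies in $I_1$, or consists of a piece of $I_1$, then $E_2$, then a piece of $I_2$. Which case occurs depends on $t$ alone. Hence (7) and (8) express $r(y,\psi,t)$ as a function of $w$ and the new context, monotone in $w$. This is the required $f_t$.

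*Release.* Exchange $\wedge$ and $\vee$ in the preceding case.

*Counting.* A Boolean connective adds the parameters of its arguments. A temporal operator gives $N\le3N'+2K$ and $D=3D'+3$. By induction, a subformula with $k'$ nodes and depth $h'$ has $D\le3^{h'}k'$ and $N\le3^{h'}k'K$. Each temporal operator therefore adds at most $2D_*K2^{D_*}$ bits to the summary.

At the root, also append the table of $f_0(w,\cdot)$. The final summary is monotone and has $s\le3kD_*2^{D_*}K$ bits. Together with $v$, it determines $r(wv,\chi)$.

*Real values.* Now let $wv$ take values in $\{0,1/L,\dots,1\}$. Let $w^jv^j$ be the Boolean signal obtained by testing each coordinate for being at least $j/L$. Thresholding commutes with $\min$ and $\max$, so
$$r(wv,\chi)=\frac1L\sum_{j=1}^Lr(w^jv^j,\chi).$$
Define the *key* of $w$ as $\sum_jS(w^j)\in\{0,\dots,L\}^s$. Each coordinate of $S(w^j)$ is nonincreasing in $j$, so the key determines every $S(w^j)$. Two prefixes of the same length with equal keys are therefore *equivalent*: they give the same value under every continuation. There are at most $(L+1)^s\le2^B$ keys for each length.

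*The monitor.* Start from the empty prefix. At each length, extend every retained prefix by every letter, and retain one extension for each key that occurs. The states are the retained prefixes. A transition appends the new letter and moves to the retained prefix with the same key. Appending a letter preserves equivalence, so the state is always equivalent to the true prefix. At time $T$, output the value of $\chi$ on the retained prefix.

There are $(L+1)^d\le2^B$ letters. For $\phi^\pm$ of fixed shape, a key is computed in time polynomial in $T$ and $L$ by tabulating the functions $f_t(w^j,\cdot)$. This gives the construction time. ∎

### C. A finite-time algorithm with a certificate

The learner need not know whether its time bounds are exceptional. It can estimate the gap and refine $\eta$ until the gap is small.

We use Theorem 1 of Jin et al. [16]. Consider an episodic MDP with $n_s$ states, $n_a$ actions, $T'$ steps and rewards in $[0,1]$. With probability at least $1-\delta$, the suboptimalities of the policies used in $N$ episodes of $Q$-learning with UCB-Hoeffding bonuses sum to
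$$O\Big(\sqrt{T'^5n_sn_aN\log(n_sn_aT'N/\delta)}\Big).$$
For polynomially large $N$, one of these policies is $\varepsilon/24$-optimal. Estimate each policy's value to within $\varepsilon/24$ from fresh episodes, using Hoeffding's inequality, and keep the best. In polynomial time, this yields an $\varepsilon/8$-optimal policy and an estimate within $\varepsilon/8$ of the optimal value.

**Algorithm 2.** Take $L=1$ in Problem 1 and $L=\lceil8/\varepsilon\rceil$ in Problem 2. For $j=1,2,\dots$, set $\eta=2^{-j}$ and apply the above procedure to $\mathcal M^-$ and $\mathcal M^+$, each with failure probability $\delta2^{-j-1}$. Stop when the estimates satisfy $\hat V^+-\hat V^-\le\varepsilon/2$, or when $\eta\tau<1$. Return the policy learned for $\mathcal M^-$.

**Theorem 2.** For every system and every choice of time bounds, Algorithm 2 returns a policy with loss at most $\varepsilon$ with probability at least $1-\delta$.

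Suppose also that the bounds are $\sigma$-spread with $\sigma>0$, and let $\beta\in(0,1)$. For all but a fraction $\beta$ of the bounds, on the same event, the running time is
$$\mathrm{poly}\big(|X|,|Act|,T,1/\varepsilon,\log(1/\delta)\big)\cdot(L+1)^{O(\min\{\tau,\ 1/(\beta\sigma\varepsilon)\})}.$$

*Proof.* All calls succeed with probability at least $1-\delta$. On this event, $\Gamma_\eta\le3\varepsilon/4$ at termination. By Proposition 1(a), the loss is at most $3\varepsilon/4+\varepsilon/8+\varepsilon/8=\varepsilon$.

The algorithm stops at any round with $\Gamma_\eta\le\varepsilon/4$. If $m=0$, this is the first round. Otherwise, let $\eta_0$ be the largest power of two not exceeding $\beta\sigma\varepsilon/(8m)$. Proposition 1(c) and Markov's inequality give $\Pr[\Gamma_{\eta_0}>\varepsilon/4]\le\beta$. For all other bounds, every round has $\eta\ge\eta_0$. There are at most $\log_2\tau+2$ rounds, and (6) bounds the size of each product MDP. ∎

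## VII. Case Study: The Response Formula

We use Example 1 to show that Theorem 1 is optimal. Fix an integer $H\ge32$ and $\sigma\in[0,1/16]$. Put $W=\max\{1,\lceil3\sigma H\rceil\}\le H/4$ and $T=4H$. The uniform distribution on the box
$$a\in[H,H+W),\qquad b\in[2H,2H+W)\tag{9}$$
is $\sigma$-spread, and $2H\le\tau\le3H$.

The systems below do not depend on $(a,b)$. Each has an integer parameter $1\le w\le H/8$ and runs in four stages.

1. It emits a pattern $p_t$ on $[0,H-2)$, with $p_0=0$. Afterwards $p_t=0$. Before time $H$, $q_t=0$.
2. At time $H-2$ it is in one fixed state.
3. At time $H-1$ it displays a random query, independent of the past. The query and the next action determine a position $g\ge H+W$. The action also selects an integer length $\lambda\in[H-W,H+W+w]$.
4. It draws a *test* $(g',\mathrm{lo},\mathrm{hi})$, with $g'\ge g$ and $\mathrm{lo}\le\mathrm{hi}$. From time $H$ on, $q_t=\mathrm{lo}$ on $[g',g'+\lambda)$ and $q_t=\mathrm{hi}$ elsewhere.

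Put $e=\lambda-(b-a)+1$. Every $e\in\{0,\dots,w\}$ is available to the controller. The times $t\in[0,H)$ whose windows $[t+a,t+b)$ lie inside $[g',g'+\lambda)$ form the set
$$E=[g'-a,\ g'-a+e)\cap[0,H).$$
Since $0\notin E$ and $p_0=0$,
$$r(y,\phi_{a,b})=\min\Big\{\mathrm{hi},\ \max\Big\{\mathrm{lo},\ \min_{t\in E}p_t\Big\}\Big\}.\tag{10}$$

Longer choices of $\lambda$ will earn the premium
$$\pi(\lambda)=\frac{\lambda-H+W}{4\Lambda}\in[0,1/4],\qquad\Lambda=2W+w.$$
The *Boolean test* is $(g,0,1)$ with probability $1/2$, is $(g,1,1)$ with probability $\pi(\lambda)/2$, and is $(g,0,0)$ otherwise. For a Boolean pattern, (10) shows that its success probability is
$$\tfrac12\big(\mathbf 1[p\equiv1\text{ on }E]+\pi(\lambda)\big).\tag{11}$$

### A. Memory

A *$B$-bit controller* carries at most $2^B$ memory states from one step to the next. Its actions and updates may depend arbitrarily on its memory, the time, the current observation and an independent random seed. It may be designed with full knowledge of the system and of $(a,b)$.

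**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\le2^{-12}$. For each of Problems 1 and 2 there is a system, of size polynomial in $H$ and $1/\varepsilon$, such that for *every* $(a,b)$ in (9), any $B$-bit controller with loss at most $\varepsilon$ satisfies, respectively,
$$B\ge c_0\min\Big\{\tau,\frac1{\sigma\varepsilon}\Big\}\qquad\text{and}\qquad B\ge c_0\min\Big\{\tau,\frac1{\sigma\varepsilon}\Big\}\log\frac1\varepsilon .$$
Here $1/0=\infty$.

*Proof.* Set
$$M=\lfloor1/(64\varepsilon)\rfloor\ge64,\qquad w=2\lceil8W/M\rceil,\qquad N=\lfloor H/(8w)\rfloor.$$
Then $2\le w\le H/16+2\le H/8$. Since $w\ge16W/M$,
$$\frac w{8\Lambda}\ge\frac1{M+8}\ge\frac1{2M}.\tag{12}$$
Also $N\ge H/(16w)$, $w\le48\sigma H/M+3$ and $M\ge1/(128\varepsilon)$. Hence $N=\Omega(\min\{\tau,1/(\sigma\varepsilon)\})$ and $\log M=\Omega(\log(1/\varepsilon))$.

The pattern stores an independent random symbol $v_i$ in each block $[2iw,2(i+1)w)$. During this stage, the system's state holds only the time and the current symbol. The query is $g$ itself, uniform on $[H+W,H+W+2Nw)$. Thus $t_0=g-a$ is uniform on $2Nw$ consecutive integers in $[1,H/2]$.

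Call the query *good* if $t_0\bmod2w\in[1,w/2]$. This has probability $1/4$. For a good query, put
$$i=\lfloor t_0/(2w)\rfloor,\qquad e^*=w-(t_0\bmod2w)\ge w/2.$$
Block $i$ lies entirely in $[0,H-2)$. Conditionally on a good query, each value of $i$ has probability at most $1/N$.

Only the action at time $H-1$ has any effect. The loss is therefore the expected shortfall of that action from the best action given the full history. This shortfall is always nonnegative, so we may restrict attention to good queries.

*Problem 2.* Let $v_i$ be uniform on $\{1,\dots,M\}$, and put $\theta(j)=\frac12+\frac j{2M}$. Set $p_t=0$ at multiples of $w$. At the other times, set $p_t=\theta(v_i)$ in the first half of block $i$ and $p_t=\theta(M+1-v_i)$ in its second half.

The action selects $\lambda$ and a guess $\hat v\in\{1,\dots,M\}$. Four tests are equally likely:
$$\big(g,\theta(\hat v-1),\theta(\hat v)\big),\quad\big(g+w,\theta(M-\hat v),\theta(M+1-\hat v)\big),\quad\big(g,0,\tfrac12\big),\quad\big(g,\pi(\lambda),\pi(\lambda)\big).$$
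The sum of the first three values of $\mathrm{hi}$ does not depend on the action. On a good query, the choice $e=e^*$, $\hat v=v_i$ attains all three, by (10). We compare its total over the four tests with that of a choice having $\hat v\ne v_i$.

- If $e>e^*$, then $E$ contains a zero of $p$ in the third test. That test loses $1/2$, while the premium gains at most $1/4$.
- If $1\le e\le e^*$, the first test loses $1/(2M)$ when $\hat v>v_i$, and the second loses $1/(2M)$ when $\hat v<v_i$. The premium does not increase.
- If $e\le0$, the premium loses at least $e^*/(4\Lambda)\ge1/(2M)$, by (12).

A wrong guess on a good query thus costs at least $1/(8M)$ in expected robustness. If the loss is at most $\varepsilon$, then
$$\Pr[\hat v\ne v_i\mid\text{good}]\le32M\varepsilon\le1/2.$$

Let $\omega$ be the memory carried from time $H-2$ to time $H-1$, and let $\xi$ be the seed. The guess is a function of $(\omega,\xi,g)$, and $g$ is independent of $(v,\omega,\xi)$. The symbols are independent, so their mutual informations with the memory satisfy
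$$\sum_iI(v_i;\omega\mid\xi)\le B.$$
For each good $g$, Fano's inequality gives
$$I(v_i;\omega\mid\xi)\ge\Pr[\hat v=v_i\mid g]\log_2M-1.$$
Averaging over good queries yields $B/N\ge\frac12\log_2M-1\ge\frac13\log_2M$.

*Problem 1.* Let $v_i$ be a fair bit. Set $p_t=v_i$ for $2iw<t<(2i+1)w$, and $p_t=0$ elsewhere. Use the Boolean test, and regard $\hat v=\mathbf 1[e\ge1]$ as a guess.

Consider a good query. If $v_i=0$ and $e\ge1$, then (11) is at least $3/8$ below its value at $e=0$. If $v_i=1$ and $e\le0$, it is at least $1/(4M)$ below its value at $e=e^*$, by (12). Hence
$$\Pr[\hat v\ne v_i\mid\text{good}]\le16M\varepsilon\le1/4.$$
Apply the same information bound, now with the binary Fano inequality and concavity of the binary entropy $h_2$. This gives $B/N\ge1-h_2(1/4)>0.18$. ∎

### B. Running time

The randomized Gap Exponential Time Hypothesis (Gap-ETH) [17], [18] is the following assertion. For some $\kappa>0$, no randomized algorithm running in time $2^{o(N)}$ distinguishes satisfiable 3-CNF formulae, with $N$ variables and $O(N)$ clauses, from those in which at most a fraction $1-\kappa$ of the clauses can be satisfied.

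**Proposition 3.** Assume Gap-ETH and fix $\sigma\in(0,1/16]$. In Problem 1 for (2) with $\sigma$-spread bounds, no algorithm estimates $J_\phi^*$ to within $\varepsilon$, with probability at least $2/3$, in time $2^{o(1/\varepsilon)}\mathrm{poly}(|X|,|Act|,T)$. This holds even when the system is known.

*Proof.* Take a 3-CNF formula with variables indexed by $0,\dots,N-1$, where $N\ge1/\sigma$. Put $H=8N$ and $w=1$. The controller chooses the bits $p_1,\dots,p_{H-3}$, except that the system forces a zero after each one. The query is a uniformly random clause. The action selects $\lambda$ and a literal of that clause. Set $g=H+W+3i$ for variable $i$, and $g=H+W+3i+1$ for its negation. Use the Boolean test.

Fix any $(a,b)$ in (9). All positions $g-a$ lie in $[1,H-3]$. Complementary literals occupy adjacent positions, so the literals with $p_{g-a}=1$ form a consistent partial assignment. Conversely, every assignment can be written in this way. By (11), the best choice is $e=1$ when $p_{g-a}=1$, and $e=0$ otherwise. Therefore
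$$J^*_\phi=\frac{1+\pi(b-a-1)}2+\frac{\mathrm{val}}{8\Lambda},$$
where $\mathrm{val}$ is the largest fraction of clauses that can be satisfied.

An estimate with $\varepsilon=\kappa/(20\Lambda)$ decides the gap problem. Since $\Lambda\le51\sigma N$, we have $1/(\sigma\varepsilon)\le1020N/\kappa$. The system has size polynomial in $N$, so the stated running time would contradict Gap-ETH. ∎

## VIII. Conclusions and Future Work

For arbitrarily nested bounded STL, $Q$-learning reaches a near-optimal policy for either objective. For most time bounds, it does so with a number of memory states that does not grow with the windows, the episode length or the system. The number of memory bits is optimal in $\tau$, $\sigma$ and $\varepsilon$, up to a factor depending on the formula's shape.

That factor is large: our bound is doubly exponential in the nesting depth, and we have not tested the construction numerically. Reducing it for common fragments is a natural next step. For robustness, a factor $\log(1/\varepsilon)$ also remains between the exponents of the upper and lower bounds on running time.
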